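# RANK-BASED TESTS FOR SPHERICITY: A SHORT PROOF OF OPTIMALITY BY CONDITIONING ON THE DISTANCES

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the main result of Hallin and Paindaveine [*Ann. Statist.* **34** (2006) 2707–2756] on signed-rank tests for the shape of an elliptical distribution with specified center. That result gives the chi-square null limit of the test statistics and, at radial densities with finite Fisher information for scale, their local powers and their maximin efficiency for matching scores. We show that, after a rescaling which leaves the tests unchanged, a local alternative is close in total variation to a model in which the distances keep their null law and the signs are conditionally independent Bingham vectors. The limit laws then follow from one product of characteristic functions, and optimality from one pointwise inequality. No contiguity theory, convergence of experiments or inversion of information matrices is needed. Finite Fisher information for location is not assumed. Among almost everywhere continuous, square-integrable score functions, our condition on the scores is necessary as well as sufficient.

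## 1. Introduction.

1.1. *Rank tests for sphericity and their optimality.* Gaussian tests of sphericity, even after correction for kurtosis, need finite fourth moments. Hallin and Paindaveine [6] constructed competitors that use only the directions of the observations and the ranks of their distances from the center. Their main result, Proposition 4.1 of [6], shows that these tests are valid at every radial density, computes their local powers, and establishes that suitable scores make them locally and asymptotically maximin.

The proof in [6] has five stages:

(a) uniform local asymptotic normality (ULAN) in location, scale and shape, obtained from four lemmas on quadratic mean differentiability and a criterion of Swensen;

(b) a projection that removes the scale, followed by inversion of the efficient information matrix;

(c) Hájek's projection theorem for signed-rank statistics;

(d) Le Cam's third lemma;

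(e) convergence of experiments, combined with the maximin theory of Gaussian shifts.

Later work has clarified some of these stages. The role of the scale is studied in [7], and Paindaveine [10] shows that normalizing shape by its determinant makes the information block-diagonal, which removes the projection in (b). The rank tests of [8] use that normalization, and still rest on ULAN and on rank-based central sequences. Ruckdeschel [11] characterizes quadratic mean differentiability in general group models. Fortunati, Delmas and Ollila [4] compute the semiparametric information by direct projection. We know of no earlier proof of the result of [6] that departs from this general scheme.

Our proof starts from the fact that, once the distances are given, the rank scores are constants and the signs are independent and bounded. A conditional characteristic function is therefore a product, under the alternative as well as under the null. To evaluate it, we replace the alternative by a nearby model in which the distances have exactly their null law and the signs follow an exponential family. Everything involving ranks is then computed under the null law, so nothing has to be transferred by contiguity. The likelihood ratio of the new model is explicit, and gives the maximin bound directly. The only probabilistic limit theorems needed are the law of large numbers, the i.i.d. central limit theorem and Lévy's continuity theorem.

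Several ingredients are borrowed. Approximating local alternatives by exponential families is an idea of Le Cam [9]. The family used here is Bingham's [2]; see [3] for local powers of the associated directional test. Conditioning on ranked variables to make their companions independent appears in Bhattacharya [1]. The use of traceless perturbations comes from [8, 10], and averaging power over a sphere goes back to Wald [13]. The expansion (A.1) of a translate and the argument for Lemma 4.1, which is the elementary core of (c), are classical (see [5] and Chapters 7 and 13 of [12]); both are proved below. What we add is the conditional approximation of Proposition 2.1 and the derivation of the whole result from it.

1.2. *Elliptical densities, signs and ranks.* Fix $k\ge2$ and a center $\theta\in\mathbb R^k$. A *radial density* is an a.e. positive function $g$ on $(0,\infty)$ with $\mu_g:=\int_0^\infty r^{k-1}g(r)\,dr<\infty$. Put $G(r):=\mu_g^{-1}\int_0^r x^{k-1}g(x)\,dx$. The standardization $G(1)=1/2$ of [6] may be imposed, but is never used. Under $\mathrm P^{(n)}_{\sigma^2,V;g}$, the observations $X_1,\dots,X_n$ are i.i.d. with density proportional to

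$$g\big(\sigma^{-1}\{(x-\theta)'V^{-1}(x-\theta)\}^{1/2}\big),$$

where $\sigma>0$ and the *shape* $V$ is symmetric positive definite with $V_{11}=1$. The null hypothesis is $V=V_0$, with $\sigma$ and $g$ unspecified.

Let $Z_j:=V_0^{-1/2}(X_j-\theta)$, $d_j:=|Z_j|$ and $U_j:=Z_j/d_j$. Let $R_j$ be the rank of $d_j$ among $d_1,\dots,d_n$. Under the null, the variables $W_j:=G(d_j/\sigma)$ are uniform on $(0,1)$, the signs $U_j$ have the uniform law $\omega$ on the unit sphere, and all of them are independent.

Statements about alternatives require the following condition. It is Assumption (A2) of [6], under which the function $K_g$ entering the local powers is defined.

ASSUMPTION (A). The function $w(t):=g^{1/2}(e^t)$ has a locally absolutely continuous version whose derivative $\dot w$ belongs to $L^2(\nu)$, where $\nu(dt):=\mu_g^{-1}e^{kt}\,dt$.

The null law of $t_j:=\log(d_j/\sigma)$ is $w^2\,d\nu$. Under (A), define

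$$b(t)=K_g(G(e^t)):=-2\,\frac{\dot w(t)}{w(t)},\qquad \mathcal J(g):=\int_0^1K_g^2=4\int\dot w^2\,d\nu ,$$

and write $b_j:=b(t_j)=K_g(W_j)$. Since $\int w^2d\nu=1$ and $\nu$ is infinite, $w$ is not constant. Hence $0<\mathcal J(g)<\infty$.

1.3. *Outline of the paper.* Section 2 states the Bingham approximation. Section 3 bounds the local power of arbitrary tests. Section 4 contains the main result, and Section 5 compares its score condition with that of [6]. The proofs are in the Appendix. As in Proposition 4.1 of [6], the center is specified throughout.

1.4. *Notation.* Let $\mathcal E$ be the space of traceless symmetric $k\times k$ matrices, with inner product $\langle x,y\rangle:=\operatorname{tr}(xy)$, norm $|\cdot|$ and dimension $p:=k(k+1)/2-1$. For a unit vector $u$, set

$$Y(u):=\gamma\,(uu'-I_k/k)\in\mathcal E,\qquad \gamma^2:=k(k+2)/2,$$

and let $Y_j:=Y(U_j)$. Then $|Y|^2=p$ and, for $z\in\mathcal E$, we have $\langle z,Y(u)\rangle=\gamma\,u'zu$ and

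$$\int\langle z,Y\rangle\,d\omega=0,\qquad\int\langle z,Y\rangle^2\,d\omega=|z|^2. \tag{1.1}$$

Indeed, if $\xi$ is standard normal in $\mathbb R^k$, diagonalizing $z$ shows that $\xi'z\xi$ has mean $0$ and variance $2|z|^2$. Moreover, $|\xi|$ is independent of $\xi/|\xi|$, and $\mathrm E|\xi|^4=k(k+2)$.

A *shape perturbation* is a symmetric matrix $v$ with $v_{11}=0$. Put

$$h(v):=\frac1{2\gamma}\Big(V_0^{-1/2}vV_0^{-1/2}-\frac{\operatorname{tr}(V_0^{-1}v)}kI_k\Big).$$

If $h(v)=0$, then $v$ is a multiple of $V_0$, and so $v=0$. Counting dimensions, $v\mapsto h(v)$ is a linear bijection onto $\mathcal E$. Also,

$$|h(v)|^2=\frac1{2k(k+2)}\Big[\operatorname{tr}\big((V_0^{-1}v)^2\big)-\frac1k\big(\operatorname{tr}V_0^{-1}v\big)^2\Big]. \tag{1.2}$$

Finally, fix $\alpha\in(0,1)$ and let $q$ be the upper $\alpha$-quantile of $\chi^2_p$. Write $\beta(c):=\mathrm P[\chi^2_p(c)>q]$, an increasing function of the noncentrality $c$.

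## 2. A conditional Bingham approximation.

Fix $\sigma>0$ and a radial density $g$ satisfying (A). Signs and ranks ignore the scale, so we may attach to each shape perturbation the scale that keeps the determinant constant to first order. For $h=h(v)$ and $n$ large enough, define

$$\mathrm P_{n,h}:=\mathrm P^{(n)}_{\sigma^2+n^{-1/2}s(v),\;V_0+n^{-1/2}v;\;g},\qquad s(v):=-\frac{\sigma^2}k\operatorname{tr}(V_0^{-1}v).$$

Under $\mathrm P_{n,h}$, the vector $Z_j/\sigma$ has density proportional to $g((z'\Sigma^{-1}z)^{1/2})$, where

$$\Sigma=I_k+2\gamma n^{-1/2}h+O(n^{-1}),\qquad\det\Sigma=1+O(n^{-1}), \tag{2.1}$$

uniformly for bounded $h$.

The *Bingham law* with parameter $z\in\mathcal E$ has $\omega$-density $e^{\langle z,Y\rangle}/M(z)$, where $M(z):=\int e^{\langle z,Y\rangle}d\omega$. Extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathcal E+i\mathcal E$. As $Y$ is bounded, Taylor's formula and (1.1) give

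$$\log M(z)=\tfrac12\langle z,z\rangle+O(|z|^3)\qquad\text{as }z\to0\text{ in }\mathcal E+i\mathcal E. \tag{2.2}$$

Let $\mathrm B_{n,h}$ be the following law for the sample. The distances $d_1,\dots,d_n$ are distributed as under $\mathrm P_{n,0}$. Given the distances, the signs are independent, and $U_j$ is Bingham with parameter $n^{-1/2}b_jh$. In particular, $\mathrm B_{n,0}=\mathrm P_{n,0}$.

PROPOSITION 2.1. *If $g$ satisfies (A), the total variation distance between $\mathrm P_{n,h}$ and $\mathrm B_{n,h}$ tends to zero, uniformly for $h$ in bounded subsets of $\mathcal E$.*

The proof is in Section A.1.

## 3. A parametric bound on local power.

For a radial density $f$ satisfying (A), put $\delta_f(v):=\mathcal J(f)|h(v)|^2$. By (1.2), this is the quadratic form of the efficient information for shape, formula (3.2) of [6]. Maximin efficiency in [6] refers to the Gaussian shift with that information, where the maximin power against $\{\delta_f\ge c\}$ is $\beta(c)$. We prove directly that $\beta(c)$ bounds the performance of tests based on the actual observations.

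PROPOSITION 3.1. *Let $g=f$ satisfy (A), let $c>0$, and let $\pi$ be the uniform law on the sphere $\{h\in\mathcal E:\mathcal J(f)|h|^2=c\}$. If tests $\phi_n$ satisfy $\limsup_n\mathrm E_{\mathrm P_{n,0}}\phi_n\le\alpha$, then*

$$\limsup_{n\to\infty}\int\mathrm E_{\mathrm P_{n,h}}\phi_n\;\pi(dh)\le\beta(c).$$

The proof is in Section A.2. The level is constrained at a single null distribution, so the bound applies even to tests that use the values of $f$ and $\sigma$.

## 4. Rank-based tests.

4.1. *Scores.* We consider score functions $K:(0,1)\to\mathbb R$ of the following kind.

ASSUMPTION (S). The function $K$ is continuous almost everywhere, $0<\|K\|^2:=\int_0^1K^2<\infty$, and

$$m_n:=\frac1n\sum_{j=1}^nK^2\Big(\frac j{n+1}\Big)\longrightarrow\|K\|^2 .$$

Write $a_j:=K(R_j/(n+1))$, so that $n^{-1}\sum_ja_j^2=m_n$. When $g$ satisfies (A), let $\mathcal J(K;g):=\int_0^1KK_g$.

LEMMA 4.1. *Let $K$ satisfy (S). Under $\mathrm P^{(n)}_{\sigma^2,V_0;g}$, we have $\max_j|a_j|=o_{\mathrm P}(n^{1/2})$. If $g$ satisfies (A), then also $n^{-1}\sum_ja_jb_j\to\mathcal J(K;g)$ in probability.*

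The proof is in Section A.3.

4.2. *The main result.* The statistic of [6] is

$$Q_K:=\frac{k(k+2)}{2n\|K\|^2}\sum_{j,l=1}^na_ja_l\Big((U_j'U_l)^2-\frac1k\Big),$$

and the test $\phi_K^{(n)}$ rejects when $Q_K>q$. Since $\langle Y_j,Y_l\rangle=\gamma^2((U_j'U_l)^2-1/k)$,

$$Q_K=|T_n|^2/\|K\|^2,\qquad T_n:=n^{-1/2}\sum_{j=1}^na_jY_j. \tag{4.1}$$

PROPOSITION 4.1. *Let $K$ satisfy (S).*

(i) *Under $\mathrm P^{(n)}_{\sigma^2,V_0;g}$, for every $\sigma$ and every radial density $g$, the statistic $Q_K$ converges in law to $\chi^2_p$. If $g$ satisfies (A), $v_n\to v$ are shape perturbations and $\sigma_n>0$ is arbitrary, then under $\mathrm P^{(n)}_{\sigma_n^2,V_0+n^{-1/2}v_n;g}$ it converges in law to a $\chi^2_p$ variable with noncentrality*

$$\frac{\mathcal J^2(K;g)}{2k(k+2)\|K\|^2}\Big[\operatorname{tr}\big((V_0^{-1}v)^2\big)-\frac1k\big(\operatorname{tr}V_0^{-1}v\big)^2\Big].$$

(ii) *The rejection probability of $\phi^{(n)}_K$ is the same under all null distributions, and tends to $\alpha$.*

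(iii) *If $K=K_f$ for a radial density $f$ satisfying (A), then $\phi^{(n)}_K$ is locally and asymptotically maximin-efficient at $f$. Precisely, let $\sigma,c>0$, and let $\mathcal A$ be a bounded set of pairs $(s,v)$ such that*

$$\{(s(v),v):\delta_f(v)=c\}\subset\mathcal A\subset\{(s,v):\delta_f(v)\ge c\};$$

*for instance, the set on the right intersected with any sufficiently large ball. Write $\mathrm E_{s,v}$ for expectation under $\mathrm P^{(n)}_{\sigma^2+n^{-1/2}s,V_0+n^{-1/2}v;f}$. Then, for all tests $\phi_n$ with $\limsup_n\mathrm E_{0,0}\phi_n\le\alpha$,*

$$\limsup_{n\to\infty}\ \inf_{\mathcal A}\mathrm E_{s,v}\phi_n\ \le\ \beta(c)\ =\ \lim_{n\to\infty}\ \inf_{\mathcal A}\mathrm E_{s,v}\phi^{(n)}_K .$$

The proof is in Section A.3. The limit laws stated in [6] for the $f$-score statistic are the case $K=K_f$ of (i), for which $\|K\|^2=\mathcal J(f)$. Assumption (A1) of [6], finite information for location, is not needed.

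## 5. Validity and the score condition.

Assumption (S) loses nothing relative to [6].

PROPOSITION 5.1. *Let $0<\|K\|^2<\infty$.*

(i) *If $K$ is the difference of two monotone square-integrable functions, then (S) holds.*

(ii) *If $K$ is continuous almost everywhere and $Q_K$ converges in law to $\chi^2_p$ under the null, then (S) holds.*

The proof is in Section A.4.

In Proposition 4.1 of [6], $K$ is continuous, square-integrable and a difference of two increasing functions. If both of these functions are understood to be square-integrable, as is explicit in Proposition 5.1 of that paper, part (i) applies. On any reading, part (ii) shows that our result covers every score function for which the null limit asserted in [6] is true.

Some such understanding is required. Add to the constant $1$ the disjoint triangular spikes of height $m$ and half-width $m^{-4}$ centered at $1/m$, for $m\ge2$. The resulting $K$ is continuous and square-integrable. It has locally bounded variation, so it is a difference of increasing functions. Yet $m_n\ge n$, and by (ii) the chi-square limit fails.

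## APPENDIX

We repeatedly use the fact that i.i.d. square-integrable variables $\xi_j$ satisfy $\max_{j\le n}|\xi_j|=o_{\mathrm P}(n^{1/2})$. Indeed, for $\eta>0$,

$$n\,\mathrm P[\xi_1^2>\eta n]\le\eta^{-1}\mathrm E[\xi_1^2;\ \xi_1^2>\eta n]\to0.$$

**A.1. Proof of Proposition 2.1.** Put $\varepsilon:=n^{-1/2}$. All estimates are uniform for bounded $h$. With respect to $\nu\otimes\omega$, the square roots of the densities of $(t_1,U_1)$ under $\mathrm P_{n,h}$ and $\mathrm B_{n,h}$ are, respectively,

$$\psi(t,u)=(\det\Sigma)^{-1/4}\,w(t+\tau(u)),\qquad \psi_*(t,u)=w(t)\,\rho_{\varepsilon b(t)h}(u),$$

where $\tau(u):=\frac12\log(u'\Sigma^{-1}u)$ and $\rho_z:=e^{\langle z,Y\rangle/2}M(z)^{-1/2}$. We show that both are within $o(\varepsilon)$, in $L^2(\nu\otimes\omega)$, of

$$\psi_0:=w-\varepsilon\langle h,Y\rangle\dot w=w\,\big(1+\tfrac12\varepsilon b\langle h,Y\rangle\big).$$

For $\psi$, write $w(t+x)-w(t)=\int_0^x\dot w(t+y)\,dy$. Minkowski's inequality gives, as $x\to0$,

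$$\|w(\cdot+x)-w-x\dot w\|_{L^2(\nu)}\le|x|\sup_{|y|\le|x|}\|\dot w(\cdot+y)-\dot w\|_{L^2(\nu)}=o(|x|). \tag{A.1}$$

The last step is continuity of translation in $L^2(\nu)$, which follows from that in $L^2(\mathbb R)$ on multiplying by $e^{kt/2}$. By (2.1), $\tau(u)=-\varepsilon\langle h,Y(u)\rangle+O(\varepsilon^2)$ uniformly in $u$, and dropping the determinant changes the unit vector $\psi$ by $O(\varepsilon^2)$. Apply (A.1) with $x=\tau(u)$, square, and integrate over $u$. This gives $\|\psi-\psi_0\|=o(\varepsilon)$.

For $\psi_*$, there is a constant $C$ such that, for all $z\in\mathcal E$,

$$\big\|\rho_z-1-\tfrac12\langle z,Y\rangle\big\|_{L^2(\omega)}\le C|z|\min(|z|,1).$$

For $|z|\le1$ this is Taylor's formula with (2.2). For $|z|>1$, the left side is at most $2+|z|/2$. Hence, by dominated convergence,

$$\|\psi_*-\psi_0\|^2\le C^2\varepsilon^2|h|^2\int b^2\min(\varepsilon^2b^2|h|^2,1)\,w^2\,d\nu=o(\varepsilon^2).$$

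Thus $\int\psi\psi_*=1-\frac12\|\psi-\psi_*\|^2=1-o(1/n)$. The root densities $\Psi,\Psi_*$ of the full sample then satisfy $\int\Psi\Psi_*=(1-o(1/n))^n\to1$, that is, $\|\Psi-\Psi_*\|\to0$. By the Cauchy–Schwarz inequality, $\int|\Psi^2-\Psi_*^2|\le2\|\Psi-\Psi_*\|\to0$. □

**A.2. Proof of Proposition 3.1.** By Proposition 2.1, we may replace $\mathrm P_{n,h}$ with $\mathrm B_{n,h}$. We work under $\mathrm P_{n,0}$, with respect to which the mixture $\int\mathrm B_{n,h}\,\pi(dh)$ has density

$$L_n=\int\exp\Big\{\langle h,S_n\rangle-\sum_j\log M(n^{-1/2}b_jh)\Big\}\,\pi(dh),\qquad S_n:=n^{-1/2}\sum_jb_jY_j .$$

We must show that $\limsup_n\mathrm E[\phi_nL_n]\le\beta(c)$.

We have $n^{-1}\sum_jb_j^2\to\mathcal J(f)$ and $\max_j|b_j|=o_{\mathrm P}(n^{1/2})$. So, by (2.2), the sum in the exponent is $c/2+o_{\mathrm P}(1)$, uniformly on the support of $\pi$. By (1.1) and the central limit theorem, $S_n$ converges in law to $\mathcal J(f)^{1/2}N$, with $N$ standard normal in $\mathcal E$. Therefore $L_n$ converges in law to

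$$L:=\int e^{\langle y,N\rangle-c/2}\,\bar\pi(dy),$$

where $\bar\pi$ is uniform on $\{|y|^2=c\}$.

By symmetry, $L=\ell(|N|)$, where $\ell(r):=e^{-c/2}\int\cosh(ry_1)\,\bar\pi(dy)$ and $y_1$ is a coordinate of $y$ in an orthonormal basis. The function $\ell$ is increasing. Put $\lambda:=\ell(q^{1/2})$. Since $0\le\phi_n\le1$,

$$(1-\phi_n)L_n+\lambda\phi_n\ge\min(L_n,\lambda). \tag{A.2}$$

The right side is a bounded continuous function of $L_n\ge0$, so its expectation tends to

$$\mathrm E\min(L,\lambda)=\mathrm E[L;\ |N|^2\le q]+\lambda\alpha=1-\beta(c)+\lambda\alpha .$$

The last equality holds because $e^{\langle y,\cdot\rangle-c/2}$ is the density of the law of $N+y$ with respect to that of $N$. Now take expectations in (A.2), and use $\mathrm EL_n=1$ and $\limsup_n\mathrm E\phi_n\le\alpha$. □

**A.3. Proofs of Lemma 4.1 and Proposition 4.1.**

PROOF OF LEMMA 4.1. Realize the $W_j$ as one infinite i.i.d. uniform sequence. The strong law, applied conditionally on $W_1$, gives $R_1/(n+1)\to W_1$ a.s. Hence $a_1\to K(W_1)$ a.s. Also, $\mathrm Ea_1^2=m_n\to\mathrm EK^2(W_1)$. Fatou's lemma, applied to the nonnegative variables $2a_1^2+2K^2(W_1)-(a_1-K(W_1))^2$, gives $\mathrm E(a_1-K(W_1))^2\to0$. By exchangeability,

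$$\sum_j(a_j-K(W_j))^2=o_{\mathrm P}(n).$$

We may therefore replace $a_j$ by $K(W_j)$ in both claims, using the Cauchy–Schwarz inequality for the second. They then reduce to the bound on i.i.d. maxima and the law of large numbers. □

PROOF OF PROPOSITION 4.1. (i) Let $g$ satisfy (A), and put $h_n:=h(v_n)\to h:=h(v)$. The law of $T_n$ does not depend on the scale, so we may compute it under $\mathrm P_{n,h_n}$ with $\sigma=1$. By Proposition 2.1, it is enough to find its limit under $\mathrm B_{n,h_n}$. Under that law, conditional independence gives, for $x\in\mathcal E$,

$$\mathrm E\big[e^{i\langle x,T_n\rangle}\mid d_1,\dots,d_n\big]=\prod_{j=1}^n\frac{M\big(n^{-1/2}(ia_jx+b_jh_n)\big)}{M\big(n^{-1/2}b_jh_n\big)}. \tag{A.3}$$

The distances have their null law, so Lemma 4.1 applies. The arguments of $M$ in (A.3) are thus uniformly $o_{\mathrm P}(1)$, and the sum of their squared norms is $O_{\mathrm P}(1)$. By (2.2), the product equals

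$$\exp\Big\{i\langle x,h_n\rangle\,\frac1n\sum_ja_jb_j-\frac12m_n|x|^2+o_{\mathrm P}(1)\Big\}.$$

This converges in probability to $\exp\{i\mathcal J(K;g)\langle x,h\rangle-\frac12\|K\|^2|x|^2\}$. The left side of (A.3) has modulus at most one, so its expectation has the same limit. By Lévy's theorem, $T_n$ converges in law to $\mathcal J(K;g)h+\|K\|N$, with $N$ standard normal in $\mathcal E$. The noncentral limit follows from (4.1) and (1.2).

Under the null, (A.3) holds exactly with every $b_jh_n$ replaced by $0$, whatever $g$ is. The same computation then gives the central limit without Assumption (A).

(ii) Under the null, $Q_K$ is a function of the pairs $(W_j,U_j)$, whose joint law does not depend on $\sigma$ or $g$. The limit follows from (i).

(iii) The set $\mathcal A$ contains the parameters of $\mathrm P_{n,h}$ for all $h$ in the support of $\pi$, so the inequality follows from Proposition 3.1. By (ii), it also applies to $\phi_K^{(n)}$.

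Conversely, choose $(s_n,v_n)\in\mathcal A$ at which the power of $\phi_K^{(n)}$ is within $1/n$ of its infimum. Every subsequence has a further subsequence along which $v_n$ converges to some $v$ with $\delta_f(v)\ge c$. Since $\mathcal J(K_f;f)=\|K_f\|^2=\mathcal J(f)$, part (i) shows that the power along it tends to $\beta(\delta_f(v))\ge\beta(c)$. Hence the infimum converges to $\beta(c)$. □

**A.4. Proof of Proposition 5.1.** (i) Write $K=K_1-K_2$. Then $K$ has at most countably many discontinuities, and $K^2$ is Riemann integrable on each interval $[\eta,1-\eta]$. It remains to control the grid points outside that interval.

The function $K^2$ is at most twice the sum of the four nonnegative, monotone, integrable functions $(K_1^\pm)^2$ and $(K_2^\pm)^2$. For each such function $F$, bound $F(j/(n+1))/(n+1)$ by the integral of $F$ over the adjacent grid cell on the side where $F$ is larger. Once $n+1\ge1/\eta$, the grid points outside $[\eta,1-\eta]$ contribute at most $\int_0^{2\eta}F+\int_{1-2\eta}^1F$. This tends to zero with $\eta$.

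(ii) Under the null, condition on the ranks and use (1.1), which gives $\mathrm E\langle Y_1,Y_2\rangle^2=p$. Expanding the powers of $|T_n|$, we obtain

$$\mathrm E|T_n|^2=pm_n,\qquad\mathrm E|T_n|^4\le(p^2+2p)m_n^2\le3(pm_n)^2.$$

The Paley–Zygmund inequality, $\mathrm P[\xi\ge\frac12\mathrm E\xi]\ge(\mathrm E\xi)^2/(4\mathrm E\xi^2)$ for nonzero $\xi\ge0$, gives $\mathrm P[|T_n|^2\ge pm_n/2]\ge1/12$. As $Q_K$ is tight, $m_n$ is bounded. Then $Q_K$ is bounded in $L^2$, and hence uniformly integrable. Therefore $pm_n/\|K\|^2=\mathrm EQ_K\to p$, which gives (S). □

## REFERENCES

[1] Bhattacharya, P. K. (1974). Convergence of sample paths of normalized sums of induced order statistics. *Ann. Statist.* **2** 1034–1039.

[2] Bingham, C. (1974). An antipodally symmetric distribution on the sphere. *Ann. Statist.* **2** 1201–1225.

[3] Cutting, C., Paindaveine, D. and Verdebout, T. (2020). On the power of axial tests of uniformity on spheres. *Electron. J. Stat.* **14** 2123–2154.

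[4] Fortunati, S., Delmas, J.-P. and Ollila, E. (2025). Nuisance parameters and elliptically symmetric distributions: A geometric approach to parametric and semiparametric efficiency. arXiv:2506.23213.

[5] Hájek, J. and Šidák, Z. (1967). *Theory of Rank Tests.* Academic Press, New York.

[6] Hallin, M. and Paindaveine, D. (2006). Semiparametrically efficient rank-based inference for shape. I. Optimal rank-based tests for sphericity. *Ann. Statist.* **34** 2707–2756. arXiv:0707.4621.

[7] Hallin, M. and Paindaveine, D. (2006). Parametric and semiparametric inference for shape: The role of the scale functional. *Statist. Decisions* **24** 327–350.

[8] Hallin, M. and Paindaveine, D. (2008). Optimal rank-based tests for homogeneity of scatter. *Ann. Statist.* **36** 1261–1298.

[9] Le Cam, L. (1960). Locally asymptotically normal families of distributions. *Univ. California Publ. Statist.* **3** 37–98.

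[10] Paindaveine, D. (2008). A canonical definition of shape. *Statist. Probab. Lett.* **78** 2240–2247.

[11] Ruckdeschel, P. (2010). Fisher information in group-type models. arXiv:1005.1027.

[12] van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

[13] Wald, A. (1943). Tests of statistical hypotheses concerning several parameters when the number of observations is large. *Trans. Amer. Math. Soc.* **54** 426–482.
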